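# Guaranteeing Total Revenue Doubles the Cost of Learning to Price Demand Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** An electric utility pays its customers a uniform price for demand reductions on each of $T$ days. Their response is affine in the price, with slope $a$ and a bounded additive shock of variance $\sigma^2$. Khezeli and Bitar score the utility by adding up the revenues it can guarantee, with probability $1-\alpha$, on the individual days. We ask what it can guarantee for the *total*, and how much of this guarantee is lost when the demand model must be learned. Suppose that wholesale prices vary from day to day and that the model is known in advance to accuracy $\eta$. We prove that, for every $\alpha\in(0,1)$, the optimal regret is
$$\frac{\sigma^2}{2a}\log(1+\eta T)+O(1).$$
The optimal regret in expected revenue is $\frac{\sigma^2}{4a}\log(1+\eta^2T)+O(1)$. Without prior knowledge, risk sensitivity therefore doubles the cost of learning. Bounded regret requires prior accuracy of order $1/T$, whereas $1/\sqrt T$ suffices for a risk-neutral utility.

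## I. Introduction

A utility that runs a demand response program pays its customers to cut consumption on days of peak demand. Their response is random, and the utility may care more about the revenue it can count on than about the mean. Khezeli and Bitar [1] express this through value at risk. Each day is scored by the revenue reached with probability $1-\alpha$, and the scores are added over $T$ days. With the demand curve and the shock distribution unknown, they obtain regret $O(\sqrt T\log T)$, and $O(\log^2T)$ when wholesale prices vary persistently.

A sum of daily guarantees is not a guarantee on the sum, and a utility that settles its accounts at the end of the program needs the latter. *How much total revenue can it guarantee with probability $1-\alpha$, and what does ignorance of the demand model cost?* This criterion does not separate across days. Even a utility that knows the model can benefit from reacting to past shocks, since they tell it whether it is ahead of its target or behind. A learner has difficulty making this comparison, because a lucky season looks like a more responsive group of customers.

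*Contribution and Related Work:* We answer both questions up to an additive constant. An oracle that knows the model gains $\frac{\sigma^2}{4a}\log T$ over the best fixed price schedule. A learner with no prior knowledge falls short of that schedule by the same amount. More generally, we determine the regret at every level of prior accuracy. The lower bound holds for every wholesale price sequence, and for most models in a one-parameter family. Explicit policies attain it under the price variation condition of [1, Theorem 2]. That condition is not needed if the slope is known or if $\eta\le T^{-1/2}$.

The literature on learning to price mostly treats expected revenue [2]–[4]. Risk criteria for total reward have been studied by dynamic programming when the model is known [5], [6]. Recent work on learning with quantile objectives [7] adds up quantile gaps over many episodes of fixed length. Here there is one long episode, and learning takes place inside the quantile. We know of no earlier sharp regret bound of this kind.

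Several of our ideas have precedents. Playing boldly when behind and timidly when ahead is familiar from gambling [8], feedback coding [9], and testing by betting [10], [11]. In complete markets, quantile maximization reduces to a Neyman–Pearson test [12], and the oracle's logarithmic gain is an analogue of Strassen's third-order term for such tests [13]. A related logarithm appears in the martingale central limit theorem [14]. We also use the follow-the-leader telescoping argument [15] and Chebyshev regression (see [16] and its references). Our lower bound is in the spirit of Rissanen's converse for most parameter values [17]. It differs in counting revenue targets, of which there are about $\eta T$, rather than statistically distinguishable models, of which there are about $\eta\sqrt T$.

*Organization:* Section II gives the model, Section III the estimator, and Section IV the policies. Section V states the regret bounds. The proofs are collected in the Appendix.

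## II. Model

### A. Responsive Demand Model

On day $t=1,\dots,T$, the utility posts a price $p_t\in[0,c_t]$, observes the demand reduction
$$D_t=ap_t+b+\varepsilon_t,\tag{1}$$
and earns $(c_t-p_t)D_t$. Here $c_t\in[\underline c,\overline c]$ is the wholesale price less the retail price, and the sequence $\{c_t\}$ is deterministic. The parameters satisfy $a\in[\underline a,\overline a]$ and $b\in[0,\overline b]$, with known positive bounds. We require $\underline c>\overline b/\underline a$, which keeps the risk-neutral optimal price inside $(0,c_t)$. The shocks satisfy the bi-Lipschitz condition of [1], which we state in terms of a density.

**Assumption 1.** The shocks are i.i.d. with mean zero and distribution $F$. Their density lies between $1/L$ and $L$ on an unknown interval $[\underline\varepsilon,\overline\varepsilon]$ and vanishes elsewhere. Here $L>1$ is fixed.

It follows that $\overline\varepsilon-\underline\varepsilon\le L$ and that the variance $\sigma^2$ is at least $1/(12L^2)$. Let $\mathcal M$ be the set of all such models $M=(a,b,F)$.

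### B. Utility Model and Pricing Policies

A policy $\pi$ chooses $p_t$ from past observations and an independent random seed. It may depend on $T$, $\alpha$ and $\{c_t\}$. Its total revenue is $S^\pi:=\sum_{t\le T}(c_t-p_t)D_t$, and its *guaranteed revenue* is
$$V^\pi(T):=\max\{x:\mathbb P\{S^\pi\ge x\}\ge1-\alpha\}.\tag{2}$$

The margin $c_t-p_t$ that maximizes expected revenue is $u_t:=c_t/2+b/(2a)$. We measure a policy's deviation from it by $h_t:=2a(c_t-p_t-u_t)$. Substitution in (1) gives
$$S^\pi=aU+Z+\frac{\Gamma(h)}{2a},\tag{3}$$
where
$$U:=\sum_{t\le T}u_t^2,\qquad Z:=\sum_{t\le T}u_t\varepsilon_t,\qquad\Gamma(h):=\sum_{t\le T}\Big(h_t\varepsilon_t-\frac{h_t^2}2\Big).$$
Only $\Gamma(h)$ depends on the policy. Let $\Phi$ be the standard normal distribution function, and put $z_\alpha:=\Phi^{-1}(\alpha)$. The normal approximation to the $\alpha$-quantile of $Z$ is
$$y:=z_\alpha\sigma\sqrt U.$$

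### C. Performance Metric

The oracle value $V^*(T):=\sup_\pi V^\pi(T)$ is computed separately for each model. The *regret* and the *risk-neutral regret* of a policy are
$$\Delta^\pi(T):=V^*(T)-V^\pi(T),\qquad\Delta^\pi_{\rm E}(T):=aU-\mathbb ES^\pi.$$
Both are nonnegative.

Prior knowledge consists of a nominal model $M_0=(a_0,b_0,F_0)\in\mathcal M$, with variance $\sigma_0^2$, and an accuracy $\eta$. The utility knows that the true model lies in
$$\mathcal M_\eta:=\{M\in\mathcal M:\ |a-a_0|,\ |b-b_0|,\ |\sigma-\sigma_0|\le\eta\}.$$
The accuracy may depend on $T$. It ranges over $[0,\overline\eta]$, where $\overline\eta:=\max\{\overline a,\overline b,L\}$. The case $\eta=\overline\eta$ is that of no prior knowledge, since $\mathcal M_{\overline\eta}=\mathcal M$.

All results are stated for $T\ge T_0$. The constants $T_0$ and $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\alpha$, on the bounds in Section II-A, and, where they are used, on the constants $\nu$ and $\kappa$ introduced below. They are uniform in $T$, $\eta$, $\{c_t\}$, the policy and the true model.

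## III. Demand Model Learning

After $k$ days, let $\widehat a_k$ be the smallest minimizer over $a'\in[\underline a,\overline a]$ of the range of the residuals,
$$\max_{i\le k}(D_i-a'p_i)-\min_{i\le k}(D_i-a'p_i).\tag{4}$$
Estimate the intercept by $\widehat b_k:=k^{-1}\sum_{i\le k}(D_i-\widehat a_kp_i)$.

**Lemma 1 (Slope Estimation).** Let $\nu>0$. Suppose that, for each $j$, the prices $p_{2j-1}$ and $p_{2j}$ are both determined before day $2j-1$ and differ by at least $\nu/2$. Then $\mathbb E(\widehat a_k-a)^2\le C/k^2$ for all even $k$.

The slope error is thus of smaller order than the sample mean of the shocks, and it will not affect the coefficient of $\log T$. As in [1], wholesale prices can supply the required dispersion.

**Assumption 2.** Either the slope is known ($\underline a=\overline a$), or $|c_{2j}-c_{2j-1}|\ge\nu>0$ for all $j$.

## IV. Design of Pricing Policies

Write $[x]_r$ for the projection of $x$ onto $[-r,r]$, and put $H:=2\lfloor T/4\rfloor$. Let $\tilde u_t$ and $\tilde y$ be the values of $u_t$ and $y$ in the nominal model. Our policy $\pi_\eta$ takes one of two forms.

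### A. Myopic Policy ($\eta>T^{-1/2}$)

Put $n:=\min\{H,2\lceil\eta^{-2}\rceil\}$. For $t\le n$, post the nominal price $c_t-\tilde u_t$. For $t>n$, post
$$p_t=\frac{c_t}2-\Big[\frac{\widehat b_k}{2\widehat a_k}\Big]_{\underline c/2},\tag{5}$$
where $k$ is the largest even integer not exceeding $\min\{t-1,H\}$. This policy uses neither $\alpha$ nor future wholesale prices.

### B. Steering Policy ($\eta\le T^{-1/2}$)

With an accurate prior model, the utility can track its luck. Define
$$x_t:=\tilde u_t(D_t-a_0p_t-b_0),\qquad R_t:=\tilde y-\sum_{k\le t}x_k,\qquad s_t:=(1+\eta T)^2+\sum_{k=t+1}^T\tilde u_k^2.\tag{6}$$
Let $m_t:=0$ for $t<H$, and $m_t:=[R_t/s_t]_\rho$ for $H\le t\le T$. Post
$$p_t=c_t-\tilde u_t\Big(1+\frac{m_{t-1}}{2a_0}\Big).\tag{7}$$
Here $\rho\in(0,1]$ is a sufficiently small constant. These prices are feasible for small $\rho$, because $\tilde u_t\ge\underline c/2$ and $c_t-\tilde u_t\ge(\underline c-\overline b/\underline a)/2$.

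**Remark 1 (On the Steering Rule).** The quantity $R_t$ estimates the shortfall from the target. When it is positive, the policy raises its margin, and with it the variance of its revenue. When it is negative, the policy lowers both. The reaction grows stronger as the deadline approaches. The term $(1+\eta T)^2$ limits it, since the target is known only to within about $\eta T$.

## V. Bounds on Regret

We first identify the benchmark.

**Theorem 1 (Oracle Value).** For every model in $\mathcal M$,
$$V^*(T)=aU+z_\alpha\sigma\sqrt U+\frac{\sigma^2}{4a}\log T+O(1).$$
The best deterministic price schedule guarantees $aU+z_\alpha\sigma\sqrt U+O(1)$.

**Theorem 2 (Upper Bound).** Let $\eta\in[0,\overline\eta]$. If $\eta>T^{-1/2}$, suppose that Assumption 2 holds. For every model in $\mathcal M_\eta$,
$$\Delta^{\pi_\eta}(T)\le\frac{\sigma^2}{2a}\log(1+\eta T)+C.$$

For the lower bound, we tilt the nominal model. Let $\Lambda(\tau):=\log\int e^{\tau x}dF_0(x)$. Then $\Lambda'(0)=0$, $\Lambda''(0)=\sigma_0^2$, $0<\Lambda''\le L^2/4$ and $|\Lambda'''|\le L^3$. Hence, for a constant $\theta_1>0$, the function $\Lambda'$ has an inverse $\tau(\cdot)$ on $[-2\theta_1,2\theta_1]$ with bounded first and second derivatives.

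Let $M_\theta$ be the model with slope $a_0$ and intercept $b_0+\theta$ in which $\varepsilon_t+\theta$ has law
$$e^{\tau(\theta)x-\Lambda(\tau(\theta))}\,dF_0(x).$$
Its shocks have mean zero and variance $\sigma_\theta^2=\Lambda''(\tau(\theta))=1/\tau'(\theta)$.

Call $M_0$ *interior* if $0<b_0<\overline b$ and $F_0$ satisfies Assumption 1 with a constant smaller than $L$. In that case there is a $\kappa\in(0,\theta_1/\overline\eta]$, independent of $\eta$, such that $M_\theta\in\mathcal M_\eta$ whenever $|\theta|\le\kappa\eta$.

**Theorem 3 (Lower Bound for Most Models).** Let $M_0$ be interior and $\eta\in(0,\overline\eta]$. For every policy $\pi$ and every $K\ge0$, the values $\theta\in[-\kappa\eta,\kappa\eta]$ for which
$$\Delta^\pi(T)\le\frac{\sigma_\theta^2}{2a_0}\log(1+\eta T)-K\quad\text{under }M_\theta$$
lie in a set of Lebesgue measure at most $C\eta\,e^{-4a_0K/L^2}$.

Theorem 3 does not need Assumption 2, and it applies to policies that know the slope. For comparison, we record the risk-neutral counterpart, which is a result of the classical type in [17].

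**Proposition 1 (Risk-Neutral Regret).** Let $M_0$ be interior and let Assumption 2 hold. Then, for $\eta\in[0,\overline\eta]$,
$$\inf_\pi\sup_{M\in\mathcal M_\eta}\frac{4a}{\sigma^2}\Delta_{\rm E}^\pi(T)=\log(1+\eta^2T)+O(1).$$

Theorem 2, together with Theorem 3 for a large constant $K$, gives the main conclusion.

**Corollary 1 (Doubling).** Under the same hypotheses,
$$\inf_\pi\sup_{M\in\mathcal M_\eta}\frac{4a}{\sigma^2}\Delta^\pi(T)=2\log(1+\eta T)+O(1).$$
Over the whole class $\mathcal M$, the normalized minimax regret is therefore $2\log T+O(1)$ for guaranteed revenue and $\log T+O(1)$ for expected revenue.

### A. Discussion

The table gives the best guarantee in excess of $aU+z_\alpha\sigma\sqrt U$, in units of $\frac{\sigma^2}{4a}\log T$ and up to bounded terms.

| Information available to the utility | Excess guarantee |
|---|---|
| Known model, with feedback | $+1$ |
| Known model, fixed schedule | $0$ |
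| Accuracy $T^{-\gamma}$, $0\le\gamma\le1$ (minimax) | $2\gamma-1$ |
| No prior knowledge (minimax) | $-1$ |

Half of an uninformed utility's regret is the usual cost of estimation. The other half is the oracle's gain from steering, which the utility cannot reproduce. At $\eta=T^{-1/2}$ the first cost has disappeared, while the second remains in full.

**Remark 2 (On Daily Guarantees).** The oracle price of [1] corresponds to $h_t=F^{-1}(\alpha)$. When it is feasible, (11) below shows that its regret under criterion (2) is $T F^{-1}(\alpha)^2/(4a)+O(\sqrt T)$. The two criteria call for different prices, and their regret bounds are not interchangeable.

## VI. Conclusion

We determined, up to an additive constant, the total revenue that a utility can guarantee at each level of prior knowledge. Without such knowledge, one myopic policy is optimal up to bounded terms for every fixed risk level and for expected revenue. Its regret in guaranteed revenue is twice its regret in expectation.

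We have not determined the sharp constant when the slope is unknown, $\eta>T^{-1/2}$, and wholesale prices fail to vary. Theorem 3 still applies there, but exploration may carry a further cost.

## Appendix

Write $\bar\varepsilon_t:=t^{-1}\sum_{k\le t}\varepsilon_k$ and
$$\omega:=1+\eta T,\qquad\ell:=\log\frac{\sqrt T}{\omega},\qquad d:=|Z-y|,\qquad q:=aU+y+\frac{\sigma^2}{2a}\ell.$$
By (3),
$$S^\pi-q=Z-y+\frac{\Gamma(h)-\sigma^2\ell}{2a}.\tag{8}$$

We use the Berry–Esseen theorem [18, §XVI.5] in the following form. If independent centered variables are bounded by $B$ and their sum has variance $v^2$, then the distribution function of the standardized sum differs from $\Phi$ by at most an absolute constant times $B/v$.

A bounded change in a quantile corresponds to a change of order $T^{-1/2}$ in probability. An error term with bounded mean is therefore not automatically negligible. Call a random variable *tame* if its absolute value is at most $\zeta'+\zeta''$, where

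- $\zeta'\ge0$ is a function of $\varepsilon_1,\dots,\varepsilon_H$,
- $\zeta''\ge0$ is a function of $\varepsilon_{H+1},\dots,\varepsilon_T$, and
- $\mathbb E\zeta'+\mathbb E\zeta''\le C$.

The letter $\zeta$ denotes a nonnegative tame variable, which may change from line to line. The next four lemmas are proved in Appendices E–H.

**Lemma 2.** For tame $\zeta\ge0$, there is a constant $K_0>0$ such that
$$\mathbb P\{Z-y\ge\zeta-K_0\}\ge1-\alpha,\qquad\mathbb P\{Z-y\ge K_0-\zeta\}\le1-\alpha-T^{-1/2}.$$

**Lemma 3.** Let $\eta>T^{-1/2}$, and let each $h_t$ be a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. Suppose that

- $h_t=\chi$ for $t\le n$, where $\chi=O(\eta)$ is deterministic,
- $\mathbb E(h_t-\bar\varepsilon_{t-1})^2\le C/t^2$ for $n<t\le H+1$, and
- $h_t=h_{H+1}$ for $t>H$.

Then $\Gamma(h)-\sigma^2\ell$ is tame.

**Lemma 4.** Let $\eta\le T^{-1/2}$ and $M\in\mathcal M_\eta$. Under the steering policy, put $\tilde\Gamma:=\sum_t(m_{t-1}x_t-\tilde u_t^2m_{t-1}^2/2)$. Then
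$$|\Gamma(h)-\sigma^2\ell|+|\tilde\Gamma-\sigma^2\ell|+\sum_t|m_t|^3\le\zeta+C\rho d.$$
The constant $C$ does not depend on $\rho$, although $T_0$ and the bound on the mean of $\zeta$ may.

Under $M_\theta$, the variables $X_t:=D_t-a_0p_t-b_0=\theta+\varepsilon_t$ are unaffected by the prices. A policy's prices and revenue are the same functions of $X:=(X_1,\dots,X_T)$ and the seed for every $\theta$. Let $\mathbb P_\theta$ be the joint law of $X$ and the seed, and let $q_\theta$ be the value of $q$ under $M_\theta$. Put
$$\mathcal L_\theta:=\log\frac{d\mathbb P_\theta}{d\mathbb P_0}=\sum_t\big(\tau(\theta)X_t-\Lambda(\tau(\theta))\big),\qquad\lambda:=\frac{4a_0}{L^2}.$$

**Lemma 5.** Suppose that $M_0$ is interior, or that $\eta=0$ (in which case only $\theta=0$ is considered). There is a function $J$ of $X$, depending on neither $\pi$ nor $\theta$, with the following properties.

(a) $\mathbb E_0\,e^{J+\lambda S^\pi}\le1$ for every policy $\pi$.

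(b) For $|\theta|\le\kappa\eta$, with $Z$, $y$, $d$ and tameness referring to $M_\theta$,
$$\mathcal L_\theta\le J-\ell+\lambda\Big(q_\theta+Z-y+\frac{d+\zeta}2\Big).$$
If $\eta>T^{-1/2}$, the term $d$ can be omitted.

### A. Proof of Lemma 1

Consider the grid $(\nu/4)\mathbb Z\cap[0,\overline c]$, and let $G$ be its cardinality. Assign each pair of days $(2j-1,2j)$ to the smallest grid point $g$ at or above its lower price. Its higher price is then at least $g+\nu/4$. The assignment, and which day has the higher price, are determined before the pair begins. Some grid point receives at least $N:=\lceil k/(2G)\rceil$ of the first $k/2$ pairs.

Fix $x>0$. Call a shock *large* if it exceeds $\overline\varepsilon-x$, and *small* if it is below $\underline\varepsilon+x$. Each type has probability at least $\min\{1,x/L\}$.

There are four combinations of a day (higher or lower price) with a shock type. Fix a grid point and a combination. By successive conditioning, the probability that the point receives $N$ pairs, with the combination absent from the first $N$ of them, is at most $e^{-Nx/L}$. So, with probability at least $1-4Ge^{-Nx/L}$, some grid point shows all four combinations by day $k$.

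On that event, suppose that $a\ge\widehat a_k$. The residuals are $b+\varepsilon_i+(a-\widehat a_k)p_i$. Compare a higher-priced day having a large shock with a lower-priced day having a small shock. This shows that the range (4) at $\widehat a_k$ exceeds
$$\overline\varepsilon-\underline\varepsilon-2x+|a-\widehat a_k|\nu/4.$$
If $a<\widehat a_k$, the other two combinations give the same bound. The range at $\widehat a_k$ is at most the range at $a$, which is at most $\overline\varepsilon-\underline\varepsilon$. Hence
$$\mathbb P\{|\widehat a_k-a|\ge8x/\nu\}\le4Ge^{-kx/(2GL)}.$$
Integrating this tail bound proves the lemma. ∎

### B. Proof of Theorems 1 and 2

*The guarantee of $\pi_\eta$:* We show that, under the hypotheses of Theorem 2,
$$V^{\pi_\eta}(T)\ge q-C.\tag{9}$$

Consider first the myopic policy. The two prices in each pair are fixed together and differ by $|c_{2j}-c_{2j-1}|/2$. So $\mathbb E(\widehat a_k-a)^2\le C/k^2$, either by Lemma 1 or because the slope is known. For $t\le n$, we have $h_t=ab_0/a_0-b=O(\eta)$. For $t>n$, the deviation $h_t$ is the projection of
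$$a\widehat b_k/\widehat a_k-b=\bar\varepsilon_k+O(|\widehat a_k-a|)$$
onto $[-a\underline c-b,\ a\underline c-b]$. This interval contains a fixed neighborhood of zero, so the projection moves $\bar\varepsilon_k$ by at most $C\bar\varepsilon_k^2$. The projection is also 1-Lipschitz. For $n<t\le H+1$ we have $k\in\{t-1,t-2\}$, and therefore
$$|h_t-\bar\varepsilon_{t-1}|\le C\big(|\widehat a_k-a|+\bar\varepsilon_k^2+1/t\big).$$
Since $\mathbb E\bar\varepsilon_k^4\le C/k^2$, Lemma 3 applies.

For the steering policy, apply Lemma 4 with $C\rho\le\underline a$. In both cases, (8) gives
$$S^{\pi_\eta}-q\ge Z-y-d/2-\zeta/2.$$
The function $x\mapsto x-|x|/2$ has slope at least $1/2$. On the event $\{Z-y\ge\zeta-K_0\}$, the right side is thus at least $-3K_0/2$. Lemma 2 yields (9).

*A necessary condition for a larger guarantee:* In the setting of Lemma 5, suppose that $V^\pi(T)\ge q_\theta+K$ under $M_\theta$, for some real $K$. Take $\zeta$ from Lemma 5(b). By Lemma 2, the event
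$$\mathcal E:=\{S^\pi\ge q_\theta+K\}\cap\{Z-y<K_0-\zeta\}$$
has $\mathbb P_\theta$-probability at least $T^{-1/2}$. The function $x\mapsto x+|x|/2$ also has slope at least $1/2$, so $Z-y+(d+\zeta)/2\le3K_0/2$ on $\mathcal E$. Now use $\mathbb P_\theta(\mathcal E)=\mathbb E_0[e^{\mathcal L_\theta}\mathbf 1_{\mathcal E}]$ and $e^{-\ell}=\omega/\sqrt T$. Lemma 5(b) gives
$$1\le C\omega\,\mathbb E_0\big[e^{J+\lambda q_\theta}\,\mathbf 1\{q_\theta\le S^\pi-K\}\big].\tag{10}$$

*The oracle:* Take $M_0=M$ and $\eta=0$, so that $\omega=1$ and $\ell=\frac12\log T$. By Lemma 5(a), the right side of (10) is at most $Ce^{-\lambda K}$, so $K\le C$. Together with (9), this proves the expansion of $V^*(T)$.

For general $\eta$, subtracting (9) from this expansion proves Theorem 2, because $\frac12\log T-\ell=\log\omega$.

*Deterministic schedules:* Put $v_t:=c_t-p_t\in[0,\overline c]$. With the Euclidean norm, (3) reads $S^\pi=aU-a\|v-u\|^2+\sum_tv_t\varepsilon_t$. Consequently,
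$$V^\pi(T)=aU-a\|v-u\|^2+z_\alpha\sigma\|v\|+O(1).\tag{11}$$
This follows from the Berry–Esseen theorem if $\|v\|$ exceeds a large constant, and from Chebyshev's inequality otherwise. The right side is at most
$$aU+y+\max_{r\ge0}\big(|z_\alpha|\sigma r-ar^2\big)+C,$$
and it equals $aU+y+O(1)$ at $v=u$. ∎

### C. Proof of Theorem 3

If $\eta T<1$, then $\log\omega\le\log2$. Since regret is nonnegative, the set in question is empty once $K$ exceeds a constant. For smaller $K$, the bound $2\kappa\eta$ suffices.

Let $\eta T\ge1$. By Theorem 1, every $\theta$ in the set satisfies $V^\pi(T)\ge q_\theta+K'$, where $K':=K-C$. Let $\Theta$ be the measurable set of $\theta\in[-\kappa\eta,\kappa\eta]$ that satisfy (10) with $K'$ in place of $K$. It suffices to bound its measure $|\Theta|$.

Since $du_t/d\theta=1/(2a_0)$, $d\sigma_\theta/d\theta=O(1)$ and $\ell=O(\log T)$,
$$\frac{dq_\theta}{d\theta}=\sum_tu_t+O(\sqrt T)\ge\frac TC.$$
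Integrate (10) over $\Theta$, apply Tonelli's theorem, and change variables from $\theta$ to $q_\theta$. By Lemma 5(a),
$$|\Theta|\le\frac{C\omega}T\,\mathbb E_0\Big[e^J\int_{-\infty}^{S^\pi-K'}e^{\lambda r}\,dr\Big]\le\frac{C\omega}Te^{-\lambda K}.$$
Finally, $\omega/T\le2\eta$. ∎

### D. Proof of Proposition 1

If $\eta\le T^{-1/2}$, the nominal schedule has risk-neutral regret $O(\eta^2T)=O(1)$, and the claim follows.

Let $\eta>T^{-1/2}$, so that $-2\ell=\log(1+\eta^2T)+O(1)$. We have $\Delta_{\rm E}^\pi(T)=-\mathbb E\Gamma(h)/(2a)$. Lemma 3, applied to the myopic policy as in Appendix B, gives the upper bound.

For the lower bound, draw $\theta$ uniformly from $[-\kappa\eta,\kappa\eta]$, and let $\mathbb E$ include this draw. Let $\overline{\mathcal L}$ be the log-density, relative to $\mathbb P_0$, of the resulting mixture. Jensen's inequality and Lemma 5(a) give
$$\mathbb E[J+\lambda S^\pi-\overline{\mathcal L}]\le0.$$
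Lemma 5(b), without the term $d$, gives
$$\mathbb E[\mathcal L_\theta-J]\le-\ell+\lambda\,\mathbb E\Big[a_0U+\frac{\sigma_\theta^2}{2a_0}\ell\Big]+C.$$
Adding these inequalities yields
$$\lambda\,\mathbb E\Big[\Delta_{\rm E}^\pi(T)+\frac{\sigma_\theta^2}{2a_0}\ell\Big]\ge\mathbb E[\mathcal L_\theta-\overline{\mathcal L}]+\ell-C.$$
The expectation on the right is the mutual information between $\theta$ and $X$. The sample mean of $X$ estimates $\theta$ with mean squared error at most $L^2/T$. Since the Gaussian law maximizes entropy for a given second moment, the mutual information is at least
$$\log(2\kappa\eta)-\tfrac12\log(2\pi eL^2/T)\ge-\ell-C.$$
Hence some $\theta$ has $\Delta_{\rm E}^\pi(T)\ge-\sigma_\theta^2\ell/(2a_0)-C$. ∎

### E. Proof of Lemma 2

Split $Z$ into its sums over $t\le H$ and $t>H$. These are independent, and each has variance of order $T$. By the Berry–Esseen theorem, each lies in any given interval of length $r$ with probability at most $C(1+r)/\sqrt T$.

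If $|Z-x|\le\zeta$, then $|Z-x|\le2\zeta'$ or $|Z-x|\le2\zeta''$. Condition on the first group of shocks for the first event, and on the second group for the second. This gives
$$\sup_x\mathbb P\{|Z-x|\le\zeta\}\le C/\sqrt T.$$
Applying the Berry–Esseen theorem to $Z$, we obtain, for either sign and uniformly in $K\in\mathbb R$,
$$\mathbb P\{Z-y\ge K\pm\zeta\}=1-\Phi\Big(z_\alpha+\frac K{\sigma\sqrt U}\Big)+O(T^{-1/2}).$$
We have $\sigma\sqrt U\asymp\sqrt T$, and $\Phi'$ is bounded below on $[z_\alpha-1,z_\alpha+1]$. Take $K=\mp K_0$, choosing first $K_0$ and then $T_0$ sufficiently large. ∎

### F. Proof of Lemma 3

Since $n\asymp\eta^{-2}$, $H\asymp T$ and $\omega\asymp\eta T$, we have $\log(H/n)=-2\ell+O(1)$.

*Days $t\le n$:* Their contribution to $\Gamma(h)$ is $\chi\sum_{t\le n}\varepsilon_t-n\chi^2/2$. It is tame because $n\chi^2\le C$.

*Days $t>H$:* Their contribution is at most $Th_{H+1}^2+(\sum_{t>H}\varepsilon_t)^2/(2T)$ in absolute value. It is tame because $\mathbb Eh_{H+1}^2\le C/T$.

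*Days $n<t\le H$:* These terms depend only on the first $H$ shocks, so it suffices to bound the errors in $L^1$. Put $e_t:=h_t-\bar\varepsilon_{t-1}$. Replacing $h_t$ by $\bar\varepsilon_{t-1}$ changes the sum by
$$\sum_te_t\varepsilon_t-\sum_te_t\bar\varepsilon_{t-1}-\tfrac12\sum_te_t^2.$$
The first sum is a martingale with bounded second moment. The terms of the other two have expected absolute values $O(t^{-3/2})$ and $O(t^{-2})$.

Next, sum the identity
$$2\bar\varepsilon_{t-1}\varepsilon_t-\bar\varepsilon_{t-1}^2=t\bar\varepsilon_t^2-(t-1)\bar\varepsilon_{t-1}^2-\frac{(\varepsilon_t-\bar\varepsilon_{t-1})^2}t.$$
The boundary terms $H\bar\varepsilon_H^2$ and $n\bar\varepsilon_n^2$ have mean $\sigma^2$. Moreover,
$$\sum_t\frac{(\varepsilon_t-\bar\varepsilon_{t-1})^2}t=\sum_t\frac{\sigma^2}t+\sum_t\frac{\varepsilon_t^2-\sigma^2-2\varepsilon_t\bar\varepsilon_{t-1}}t+\sum_t\frac{\bar\varepsilon_{t-1}^2}t.$$
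The second sum on the right is a martingale with bounded second moment, and the third has bounded mean. These days therefore contribute $-\frac{\sigma^2}2\log(H/n)=\sigma^2\ell+O(1)$, plus a tame variable. ∎

### G. Proof of Lemma 4

In this proof, $C$ and $O(\cdot)$ do not depend on $\rho$. We have
$$\omega\le2\sqrt T,\qquad s_H\asymp T,\qquad s_t\ge\max\{\omega^2,(T-t+1)/C\}.$$
Also $\tilde u_t=u_t+O(\eta)$, $x_t=\tilde u_t\varepsilon_t+O(\eta)$ and $\tilde y=y+O(\eta\sqrt T)$. With $B_t:=\sum_{k>t}u_k\varepsilon_k$, it follows that
$$R_t=y-Z+B_t+O(\omega).\tag{12}$$

*Size of the controls:* For $H\le t\le T$, (12) gives
$$|m_t|\le\min\{\rho,d/s_t\}+A_t,\qquad A_t:=(|B_t|+C\omega)/s_t.$$
The variables $A_t$ depend only on shocks after day $H$. Since $\mathbb EB_t^4\le Cs_t^2$ and $\omega^2\le s_t$, we have $\mathbb EA_t^j\le Cs_t^{-j/2}$ for $j=1,3$. Thus $\sum_tA_t^3$ and $\eta\sum_tA_t$ are tame. Furthermore,
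$$\sum_t\min\{\rho,d/s_t\}^3\le\int_0^\infty\min\{\rho,Cd/r\}^3\,dr\le C\rho^2d,$$
and $\eta\sum_td/s_t\le CdT^{-1/2}\log T\le\rho d$ for $T\ge T_0$. Hence
$$\sum_t|m_t|^3+\eta\sum_t|m_t|\le\zeta+C\rho d.\tag{13}$$

*Telescoping:* Let $\phi_t(m):=mR_t-s_tm^2/2$. For $t\ge H$, the control $m_t$ maximizes $\phi_t$ on $[-\rho,\rho]$. Since $\phi_{t-1}(m)-\phi_t(m)=mx_t-\tilde u_t^2m^2/2$,
$$\tilde\Gamma=\phi_H(m_H)-\phi_T(m_T)+\sum_{t>H}g_t,\qquad g_t:=\phi_t(m_t)-\phi_t(m_{t-1})\ge0.\tag{14}$$
The first boundary term lies between $0$ and $R_H^2/(2s_H)$. It is tame, because $R_H$ depends only on the first $H$ shocks and $\mathbb ER_H^2\le CT$. For the second, (12) and $s_T=\omega^2$ give
$$0\le\phi_T(m_T)\le\rho d+C\omega|m_T|-\omega^2m_T^2/2\le\rho d+C.$$

*The increments:* Put $r_t:=x_t-\tilde u_t^2m_{t-1}$ and $\delta:=m_t-m_{t-1}$. Then
$$g_t=\phi_{t-1}'(m_{t-1})\,\delta-r_t\delta-s_t\delta^2/2.$$
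The first term is nonpositive by the optimality of $m_{t-1}$. Thus $0\le g_t\le r_t^2/(2s_t)$.

If both $m_{t-1}$ and $m_t$ lie in $(-\rho,\rho)$, the first term vanishes and $\delta=-r_t/s_t$, so $g_t=r_t^2/(2s_t)$. Otherwise $|m_{t-1}|+|m_t|\ge\rho$. Since $r_t$ is bounded and equals $\tilde u_t\varepsilon_t+O(\eta+|m_{t-1}|)$, in either case
$$\begin{aligned}\Big|g_t-\frac{\tilde u_t^2\varepsilon_t^2}{2s_t}\Big|&\le\frac C{s_t}\Big(\eta+\frac{|m_{t-1}|+|m_t|}\rho\Big)\\&\le|m_{t-1}|^3+|m_t|^3+\frac{C}{(\rho s_t)^{3/2}}+\frac{C\eta}{s_t}.\end{aligned}$$
The last step is Young's inequality. By (13), these errors sum to at most $\zeta+C\rho d$.

The variable $\sum_{t>H}\tilde u_t^2(\varepsilon_t^2-\sigma^2)/s_t$ depends only on shocks after day $H$ and has bounded second moment, so it is tame. Finally,
$$\sum_{t>H}\frac{\tilde u_t^2}{s_t}=\sum_{t>H}\Big(\log\frac{s_{t-1}}{s_t}+O(s_t^{-2})\Big)=\log\frac{s_H}{\omega^2}+O(1)=2\ell+O(1).$$
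Substitution in (14) gives $|\tilde\Gamma-\sigma^2\ell|\le\zeta+C\rho d$.

*Passing to the true model:* By (7), $h_t=\chi+(a/a_0)\tilde u_tm_{t-1}$, where $\chi:=ab_0/a_0-b=O(\eta)$. Hence
$$\Gamma(h)-\tilde\Gamma=\chi\sum_t\varepsilon_t-\frac{T\chi^2}2+O\Big(\eta\sum_t|m_t|\Big).$$
The first two terms are tame, as one sees by splitting the sum at $H$ and using $T\chi^2\le C$. The last term is controlled by (13). ∎

### H. Proof of Lemma 5

*Construction:* We define $\mu_t$ and $\tau_t$ as functions of $X_1,\dots,X_{t-1}$.

- If $\eta\le T^{-1/2}$, run the steering rule with $x_t=\tilde u_tX_t$. Set $\mu_t:=\tilde u_tm_{t-1}$ and $\tau_t:=\mu_t/\sigma_0^2$.
- If $\eta>T^{-1/2}$, set $\mu_t:=0$ for $t\le n$, and $\mu_t:=[\bar X_{\min\{t-1,H\}}]_{2\theta_1}$ for $t>n$, where $\bar X_k$ is the sample mean. Set $\tau_t:=\tau(\mu_t)$.

Let $S^\circ$ be the revenue from the reference prices $p_t^\circ:=c_t-\tilde u_t-\mu_t/(2a_0)$. Their feasibility is irrelevant, since (3) is an algebraic identity. Put $\lambda_0:=2/L^2$, so that $\lambda=2a_0\lambda_0$, and $e_t:=\Lambda'(\tau_t)-\mu_t$. Define
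$$W:=\sum_t\big(\tau_tX_t-\Lambda(\tau_t)-\lambda_0e_t^2\big),\qquad J:=W-\lambda S^\circ.$$

*Part (a):* Given $\pi$, put $\delta_t:=2a_0(p_t^\circ-p_t)$. By (3) in the nominal model,
$$J+\lambda S^\pi=\sum_t\Big((\tau_t+\lambda_0\delta_t)X_t-\Lambda(\tau_t)-\lambda_0\big(\delta_t\mu_t+\tfrac12\delta_t^2+e_t^2\big)\Big).$$
Condition under $\mathbb P_0$ on the seed and on $X_1,\dots,X_{t-1}$. The logarithm of the expected exponential of the $t$-th summand is
$$\Lambda(\tau_t+\lambda_0\delta_t)-\Lambda(\tau_t)-\lambda_0\big(\delta_t\mu_t+\tfrac12\delta_t^2+e_t^2\big).$$
Since $\Lambda''\le L^2/4$, this is at most
$$\lambda_0\big(\delta_te_t-\tfrac14\delta_t^2-e_t^2\big)=-\lambda_0\big(\tfrac12\delta_t-e_t\big)^2\le0.$$
Iterated conditioning proves (a).

*Part (b):* We claim that, under $M_\theta$,
$$W-\mathcal L_\theta\ge\ell-\zeta-C\rho d,\qquad S^\circ\le q_\theta+Z-y+\zeta+C\rho d,\tag{15}$$
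where $C$ does not depend on $\rho$, and the terms in $d$ are absent if $\eta>T^{-1/2}$. Since $W=J+\lambda S^\circ$, part (b) follows on choosing $\rho$ sufficiently small.

Suppose first that $\eta\le T^{-1/2}$. The second inequality in (15) follows from (8) and Lemma 4. Taylor expansion of $\Lambda$ at zero gives $e_t=O(\mu_t^2)$ and
$$W=\tilde\Gamma/\sigma_0^2+O\Big(\sum_t|m_t|^3\Big).$$
Also, $\sigma_\theta^2\ell/\sigma_0^2=\ell+O(\eta\log T)=\ell+O(1)$. The variable
$$\mathcal L_\theta=\tau(\theta)\sum_t\varepsilon_t+O(T\theta^2)$$
is tame, because $\tau(\theta)=O(\theta)$ and $T\theta^2\le C$. Lemma 4 now gives the first inequality.

Suppose next that $\eta>T^{-1/2}$. Then $e_t=0$, and the reference prices have deviations $h_t=\mu_t-\theta$ under $M_\theta$. For $t\le n$, we have $h_t=-\theta$. For $n<t\le H+1$, the deviation $h_t$ is the projection of $\bar\varepsilon_{t-1}$ onto an interval containing $[-\theta_1,\theta_1]$. Hence $|h_t|\le|\bar\varepsilon_{t-1}|$ and $h_t=\bar\varepsilon_{t-1}+O(\bar\varepsilon_{t-1}^2)$. Put
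$$h_t':=\sigma_\theta^2\big(\tau(\mu_t)-\tau(\theta)\big)=h_t+O(h_t^2).$$
Both $h$ and $h'$ satisfy the hypotheses of Lemma 3. Applied to $h$, that lemma and (8) give the second inequality in (15).

For the first, use $X_t=\theta+\varepsilon_t$ and expand $\Lambda$ at $\tau(\theta)$. This gives
$$W-\mathcal L_\theta=\frac{\Gamma(h')}{\sigma_\theta^2}+O\Big(\sum_t|h_t|^3\Big).$$
The sum $\sum_t|h_t|^3$ depends only on the first $H$ shocks. Its mean is at most $C(n\eta^3+\sum_tt^{-3/2}+T^{-1/2})\le C$, so it is tame. Lemma 3, applied to $h'$, shows that $W-\mathcal L_\theta-\ell$ is tame. This proves (15). ∎
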